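# PRODUCTION GAMES, TRADE PATTERNS AND THE EXACT WORST-CASE CORE DEFICIT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study separable production games with transferable utility and finite coalition costs. Given who may trade which good, and a finite bound on each player's nonconvexity, we determine the largest possible core deficit exactly. It is the value of a matching problem on clusters of bilateral traders. It never exceeds the Udell–Boyd bound on the duality gap, and equals that bound when three or more players all trade all goods. For other patterns, with $n$ players of nonconvexity at most one, it can be $\sqrt n$ while the duality gap can be $n-\sqrt n+1$. The upper bound comes from explicit cost allocations that leave some bilateral goods unpriced. For finitely many goods and continuous superlinear costs, these allocations are optimal in replicas that share the priced goods, up to a total error that tends to zero.

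*Key words and phrases:* production games, core deficit, duality gap, shadow prices, trade patterns.

## 1. Introduction

A finite set $I$ of $n$ producers must share the cost $C_I$ of joint operation. Each coalition $S\subseteq I$ could operate separately at a finite cost $C_S$, with $C_\emptyset=0$. Call $c\in\mathbb R^I$ *stable* if $c(S):=\sum_{i\in S}c_i\le C_S$ for all $S$. Following Flåm [6], the *$D$-core* consists of the stable $c$ with $c(I)\ge C_I-D$, and the *minimal deficit* is

$$d:=C_I-\max\{c(I): c\text{ is stable}\}. \tag{1}$$

The core is nonempty exactly when $d=0$. The number $d$ is also known as the cost of stability [2].

Flåm bounds $d$ by the Lagrangian duality gap $\delta$ of the grand coalition. His Theorem 4.1 gives a nonempty core when the aggregate marginal function $V_I$ is weakly subdifferentiable at $0$. His Theorem 4.2, for separable games with $m$ goods and convex lower semicontinuous penalties, gives

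$$d\le (m+2)\max_{i\in I}\operatorname{vdef}(\mathcal E_i), \tag{2}$$

where $\operatorname{vdef}(\mathcal E_i)$ measures the nonconvexity of player $i$.

Sharper estimates of the gap are known under compactness and semicontinuity assumptions. Aubin and Ekeland [1] have the factor $m+1$. Udell and Boyd [12] obtain the sum of the $\min(m,n)$ largest nonconvexities, and show that this is tight. Bi and Tang [3] refine their bound by recording how many points enter each convex combination. However, even a perfect estimate of the gap can be a poor estimate of the deficit.

EXAMPLE 1.1. Arrange $n=p^2$ players in $p\ge3$ chains of $p$ players each. Any two neighbours in a chain have a good that only they may trade. One further good may be traded by the $p$ heads of the chains. Thus $m=p^2-p+1$. Suppose that each player's cost lies at most $1$ above its convex hull.

The duality gap can equal $m$. To see this, give each good to a different player: a neighbours' good to the neighbour farther from the head, and the last good to one of the heads. Let that player trade only this good, in amounts $x\in[-1,1]$, at cost $1-|x|$. The remaining players neither trade nor incur costs. No trade is then feasible, so $C_I=m$, whereas the dual value is $0$.

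Hence no bound on the gap can guarantee a deficit below $n-\sqrt n+1$ for this class of games. By Theorem 4.2 below, the largest deficit in the class is exactly $\sqrt n$. ■

The main result, Theorem 4.2, gives the exact worst-case deficit of separable games for every trade pattern and every finite profile of nonconvexity bounds. Two further results concern shadow prices. Theorem 4.1 shows that, for separable games, Flåm's condition on $V_I$ is needed only along a subspace. Theorem 4.3 shows, for finitely many goods and continuous superlinear costs, that the resulting allocations are asymptotically optimal under replication.

The upper bound combines three known ideas. Subadditive games that decompose along a tree have nonempty cores [7], and we use Demange's formula for a core element [4]. Liu, Qi and Xu [8] obtain stable allocations by dualizing only some constraints and solving the game that remains. The vertex argument in Proposition 3.3 is that of [3] and [12], with an added record of which goods are used. The lower bound builds on the familiar three-player game with an empty core, as in [6, Example 1.1]. The new points are the formula itself and a construction that attains it on every pattern. In other models, multiplicative subsidy bounds in terms of treewidth appear in [9], and a characterization of nonempty cores for a class of nonlinear games appears in [5].

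Section 2 introduces the games, the patterns and the formula. Section 3 develops duality for a subset of the goods. Section 4 proves the main results.

We use the convention $+\infty-\infty=+\infty$. For an extended-real function $W$ on a vector space, put

$$\operatorname{conv}W(e):=\inf\{t:(e,t)\in\operatorname{Conv}(\operatorname{epi}W)\}.$$

When $W(0)$ is finite, $\partial_DW(0)$ is the set of linear functionals $y$ with $W\ge W(0)+\langle y,\cdot\rangle-D$, and $\partial W(0):=\partial_0W(0)$.

## 2. Production games and trade patterns

Let $J$ be a set of goods, finite or infinite, and let $\mathbb E=\mathbb R^J$. Player $i$ incurs cost $V_i(e)\in[-\infty,+\infty]$ from the net trade $e\in\mathbb E$. Put

$$V_S(e):=\inf\Big\{\sum_{i\in S}V_i(e_i):\sum_{i\in S}e_i=e\Big\},\qquad C_S:=V_S(0). \tag{3}$$

Throughout, a *game* has the form (3), with every $C_S$ finite. Its duality gap is $\delta:=C_I-V_I^{**}(0)$.

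EXAMPLE 2.1 (Flåm's separable games). In [6, Theorem 4.2], player $i$ has an activity set $\mathbb X_i$, a cost $f_i:\mathbb X_i\to\mathbb R\cup\{+\infty\}$, a resource map $g_i:\mathbb X_i\to\mathbb E$ and a convex penalty $h_i:\mathbb E\to\mathbb R\cup\{+\infty\}$. A coalition adds its members' costs and resource maps, and takes the infimal convolution of their penalties. This is (3) with

$$V_i(e)=\inf_{x\in\mathbb X_i}\{f_i(x)+h_i(g_i(x)+e)\}.$$

In (2), $\mathcal E_i=\{(g_i(x),t):f_i(x)\le t\in\mathbb R\}$, and $\operatorname{vdef}(\mathcal E_i)$ is the infimum of those $s>0$ for which $\operatorname{Conv}\mathcal E_i\subseteq\mathcal E_i+\{0\}\times[-s,s]$. ■

We measure nonconvexity as in [1] and [3]. Let $\rho^k(W)$ be the least $s\in[0,+\infty]$ such that $W(e)\le t+s$ whenever $(e,t)$ is a convex combination of at most $k$ points of $\operatorname{epi}W$. Put $\rho(W):=\sup_k\rho^k(W)$. Then $\rho^1(W)=0$, and restricting $W$ to a subspace cannot increase any $\rho^k(W)$.

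PROPOSITION 2.1 (Comparison of nonconvexities). *In every game, $\rho(V_S)\le\sum_{i\in S}\rho(V_i)$. In Example 2.1, moreover, $\rho(V_i)\le\operatorname{vdef}(\mathcal E_i)$.*

*Proof.* It suffices to test convex combinations $(e,t)=\sum_l\lambda_l(e_l,t_l)$ of points in the strict epigraph.

For the first claim, write $(e_l,t_l)=\sum_{i\in S}(e_{il},t_{il})$ with $(e_{il},t_{il})\in\operatorname{epi}V_i$. Then

$$V_S(e)\le\sum_{i\in S}V_i\Big(\sum_l\lambda_le_{il}\Big)\le t+\sum_{i\in S}\rho(V_i).$$

For the second, choose $x_l$ with $f_i(x_l)+h_i(g_i(x_l)+e_l)<t_l$. For any $s>\operatorname{vdef}(\mathcal E_i)$ there is an $x$ with $g_i(x)=\sum_l\lambda_lg_i(x_l)$ and $f_i(x)\le\sum_l\lambda_lf_i(x_l)+s$. Convexity of $h_i$ gives $V_i(e)\le t+s$. ■

A *trade pattern* assigns to each good $j$ a set $I_j\subseteq I$ of *dealers*. Let

$$\mathbb E_i:=\{e\in\mathbb E: e(j)=0\text{ whenever }i\notin I_j\}.$$

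A game *conforms* to the pattern if each $V_i$ equals $+\infty$ outside $\mathbb E_i$. Every game conforms to the *full* pattern, in which all $I_j=I$.

A good is *private*, *bilateral* or a *market good* according as it has at most one, exactly two, or at least three dealers. The two dealers of a bilateral good form a *link*. The links define a simple graph on $I$, so several goods with the same two dealers give only one link. The connected components of this graph, including isolated players, are the *clusters*. A cluster is either a *tree* or *cyclic*.

DEFINITION (Admissible families). A family of clusters is *admissible* if its trees can be assigned distinct market goods, each good having a dealer in the tree that receives it. Cyclic clusters are subject to no condition. For $\beta\in[0,\infty)^I$ put

$$\Delta(\beta):=\max\Big\{\sum_{K\in\mathcal F}\ \sum_{i\in K}\beta_i:\ \mathcal F\text{ is admissible}\Big\}. \tag{4}$$

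Thus $\Delta(\beta)$ is the weight of the cyclic clusters plus the value of a maximum-weight matching of trees to market goods.

EXAMPLE 2.2 (Values of $\Delta$). In Example 1.1 there are $p$ trees and one market good, so $\Delta=p$. In the full pattern with $n\ge3$ players and $m$ goods, all clusters are single players, and $\Delta(\beta)$ is the sum of the $\min(m,n)$ largest $\beta_i$. If $I$ is a single tree and there is no market good, then $\Delta(\beta)=0$. One additional link raises this value to $\sum_i\beta_i$. ■

## 3. Multipliers for a subset of the goods

Fix a pattern, a conforming game and a *forest* $T$, that is, an acyclic set of links. The components of $(I,T)$ are called *blocks*. A good is *internal* if it is private or its dealers form a link of $T$. All other goods are *priced*.

Let $\mathbb P\subseteq\mathbb E$ be the subspace of trades that vanish on the internal goods. Let $U_S$ be the restriction of $V_S$ to $\mathbb P$, and write $U:=U_I$. The *reduced gap* is

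$$\gamma:=U(0)-\operatorname{conv}U(0).$$

PROPOSITION 3.1 (Splitting a coalition). *For disjoint $A,B\subseteq I$ and $e\in\mathbb P$,*

$$U_{A\cup B}(e)\le\inf\{U_A(e')+U_B(e-e'):e'\in\mathbb P\}.$$

*Equality holds if no link of $T$ joins $A$ to $B$.*

*Proof.* The inequality follows from (3). For equality, take trades $e_i\in\mathbb E_i$ with $\sum_{i\in A\cup B}e_i=e$. For any internal good, its dealers in $A\cup B$ lie all in $A$ or all in $B$. Both $\sum_{i\in A}e_i$ and $\sum_{i\in B}e_i$ therefore vanish on that good. So both sums belong to $\mathbb P$. ■

For a linear functional $y$ on $\mathbb P$, define

$$v(S):=\inf_{e\in\mathbb P}\{U_S(e)-\langle y,e\rangle\}.$$

This is the cost to $S$ when it can trade the priced goods at prices $y$ but must balance the internal goods itself. Choose a root in each block. Let the *branch* $B_i$ consist of $i$ and all its descendants. Demange's formula [4], applied to $v$, gives the charges

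$$c_i(y):=v(B_i)-\sum_{k\text{ a child of }i}v(B_k). \tag{5}$$

These require only $n$ values of $v$. If every good is priced, they are the shadow-price charges $-V_i^*(y)$ of [6].

PROPOSITION 3.2 (Explicit stable charges). *If $v(I)>-\infty$, the charges (5) are finite and stable, and they sum to $v(I)$. In particular, $c(y)$ lies in the $D$-core for every $y\in\partial_DU(0)$.*

*Proof.* Taking $e=0$ gives $v(S)\le C_S$. By Proposition 3.1, $v(A\cup B)\le v(A)+v(B)$ for disjoint sets, with equality if no link of $T$ joins them. Hence $v(S)\ge v(I)-C_{I\setminus S}$, and all values of $v$ are finite.

Write $c=c(y)$. Formula (5) telescopes to $c(B_i)=v(B_i)$. Summing over the roots gives $c(I)=v(I)$.

Suppose that $S$ is connected in $T$, and let $i$ be its member nearest the root. Then $B_i$ is the disjoint union of $S$ and the branches $B_k$ for which $k\notin S$ has its parent in $S$. Subadditivity gives

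$$c(S)=v(B_i)-\sum_kv(B_k)\le v(S).$$

For general $S$, summing over its components in $T$ gives $c(S)\le v(S)\le C_S$. Finally, $y\in\partial_DU(0)$ means precisely that $v(I)\ge C_I-D$. ■

PROPOSITION 3.3 (Estimating the reduced gap). *With $K$ running over the blocks,*

$$\gamma\le\sup\sum_K\rho^{1+|J_K|}(U_K). \tag{6}$$

*The supremum is over pairwise disjoint finite sets $J_K$ of priced goods such that each good in $J_K$ has a dealer in $K$.*

*Proof.* Fix a real $t>\operatorname{conv}U(0)$. There is a convex combination of points $(e_l,t_l)$ with $U(e_l)<t_l$, $\sum_l\lambda_le_l=0$ and $\sum_l\lambda_lt_l\le t$. By Proposition 3.1 we may write $(e_l,t_l)=\sum_K(e_{Kl},t_{Kl})$ with $(e_{Kl},t_{Kl})\in\operatorname{epi}U_K$.

Minimize $\sum_{K,l}\mu_{Kl}t_{Kl}$ over the polytope

$$\mu_{Kl}\ge0,\qquad\sum_l\mu_{Kl}=1\ \text{ for all }K,\qquad\sum_{K,l}\mu_{Kl}e_{Kl}=0.$$

The choice $\mu_{Kl}=\lambda_l$ is feasible, so the minimum is at most $t$. Take an optimal vertex, and relabel so that the positive weights of block $K$ have indices $l=0,\dots,m_K$.

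The vectors $e_{Kl}-e_{K0}$, over all $K$ and $1\le l\le m_K$, are linearly independent. Otherwise $\mu$ could be moved in two opposite directions within the polytope. The matrix with these columns, and with rows indexed by the goods, thus has a nonsingular square submatrix that uses all columns. A nonzero term of its determinant assigns to each column a different good on which that column is nonzero.

Let $J_K$ consist of the $m_K$ goods assigned to the columns of $K$. They are priced because $e_{Kl}\in\mathbb P$. They have dealers in $K$ because $U_K(e_{Kl})<+\infty$. Now

$$U(0)\le\sum_KU_K\Big(\sum_l\mu_{Kl}e_{Kl}\Big)\le t+\sum_K\rho^{1+m_K}(U_K).$$

Let $t$ decrease to $\operatorname{conv}U(0)$. ■

For $T=\emptyset$ and $m$ goods, the right side of (6) is at most the Bi–Tang expression

$$\max\Big\{\sum_i\rho^{k_i}(V_i):k_i\ge1,\ \sum_ik_i\le m+n\Big\}.$$

So the best choice of $T$ never gives a weaker estimate than [3]. Goods on the links of $T$ are not counted in (6), however many there are.

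## 4. The exact core deficit

We first show that the reduced gap controls the deficit, whether or not a multiplier exists.

THEOREM 4.1 (Subdifferentiability along the priced goods suffices). *For every game conforming to a pattern, and every forest of links,*

$$d\le\gamma\le\delta.$$

*In particular, the core is nonempty if $U(0)=\operatorname{conv}U(0)$. Each $y\in\partial U(0)$ gives a core allocation by (5).*

*Proof.* Since $V_I^{**}$ is convex and lies below $U$ on $\mathbb P$, we have $\gamma\le\delta$. The last assertion follows from Proposition 3.2.

To prove $d\le\gamma$, fix $\varepsilon>0$. For each nonempty $S$ choose points $(e_{iS},t_{iS})\in\operatorname{epi}V_i$, $i\in S$, with

$$\sum_{i\in S}e_{iS}=0,\qquad\sum_{i\in S}t_{iS}\le C_S+\varepsilon.$$

Define $V_i'(e):=\min\{t_{iS}:S\ni i,\ e_{iS}=e\}$, where $\min\emptyset=+\infty$. Then $V_i'\ge V_i$. The primed game therefore conforms to the pattern, and it satisfies $C_S\le C_S'\le C_S+\varepsilon$ and $U'\ge U$.

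The function $U'$ is real on a finite set containing $0$, and $+\infty$ elsewhere. Linear programming duality gives a linear $y$ on the span of that set with

$$\min_e\{U'(e)-\langle y,e\rangle\}=\operatorname{conv}U'(0).$$

Extend $y$ linearly to $\mathbb P$. Proposition 3.2, applied to the primed game, gives charges $c$ with $c(S)\le C_S+\varepsilon$ for all $S$ and $c(I)\ge\operatorname{conv}U(0)$. The charges $c_i-\varepsilon$ are stable in the original game. Hence $d\le\gamma+n\varepsilon$. ■

The condition $\gamma=0$ is strictly weaker than $\delta=0$. In the particular game of Example 1.1, delete the market good and its cost term, and let $T$ contain all links. Then $\gamma=0$ and $\delta=p^2-p$.

We turn to the lower bound. Fix an admissible family of clusters, let $F$ be its union, and call the players in $I\setminus F$ *outsiders*. Give each $i\in F$ an *own good* $j_i$ in which it deals, as follows.

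- In a tree, choose as root a dealer of the assigned market good, and give it that good. Give every other member a good on the link to its parent.
- In a cyclic cluster, orient one cycle and give each of its members a good on the link to its successor. Give every other member a good on a link leading closer to that cycle.

No link is used twice. So the own goods are distinct, and

$$I_{j_i}=\{i,k\}\quad\Longrightarrow\quad k\in F\ \text{ and }\ I_{j_k}\ne\{i,k\}. \tag{7}$$

The extremal game will be built a few players at a time. The next result shows that a further step is always possible.

PROPOSITION 4.1 (Four configurations). *For each nonempty $R\subseteq F$, at least one of the following holds.*

*(a) For some $i\in R$, the good $j_i$ has a dealer $k\in F\setminus R$.*

*(b) For some $i\in R$, two distinct outsiders $h,h'$ deal in $j_i$.*

*(c) Two distinct players $i,k\in R$ both deal in $j_i$ and $j_k$, and an outsider $h$ deals in $j_i$.*

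*(d) There are distinct $i_1,\dots,i_\ell\in R$, with $\ell\ge3$, whose own goods can be assigned bijectively to the pairs $\{i_s,i_{s+1}\}$ so that both members of each pair deal in its good. Here $i_{\ell+1}=i_1$.*

*Proof.* Suppose that (a), (b) and (d) fail. For distinct $i,k\in R$, draw an arc $i\to k$ if $k$ deals in $j_i$.

Every $i\in R$ has an outgoing arc. If $j_i$ is bilateral, this follows from (7) and the failure of (a). If $j_i$ is a market good, it has at least two dealers besides $i$. At most one of them is an outsider, and none lies in $F\setminus R$.

Since (d) fails, there is no directed cycle of length at least three. Nor are there distinct $i,k,l$ with

$$i\to k,\quad k\to i,\quad l\to k,\quad k\to l. \tag{8}$$

Indeed, (d) would then hold with $j_i,j_l,j_k$ assigned to $\{i,k\},\{k,l\},\{l,i\}$ respectively.

Take a longest directed simple path, and let $k\to i$ be its last arc. Every arc from $i$ ends on the path. As there is no long cycle, $i\to k$ is the only such arc.

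Suppose that $k\to l$ with $l\ne i$. If $l$ is on the path, it must immediately precede $k$, so $l\to k$. If $l$ is not on the path, replacing $i$ by $l$ gives another longest path, and again $l\to k$. Both cases produce (8), which is impossible.

Thus the dealers in $R$ of each of $j_i$ and $j_k$ are exactly $i$ and $k$. By (7), one of these goods has a third dealer. That dealer is an outsider because (a) fails. So (c) holds, after exchanging $i$ and $k$ if necessary. ■

Next we give each member of $F$ a segment of trades. A suitable random coalition will balance its trades at the endpoints of the segments, while the grand coalition will be forced to the midpoints. A *fair bit* takes the values $0$ and $1$ with equal probability, and $\oplus$ denotes addition modulo $2$.

PROPOSITION 4.2 (A lottery over coalitions). *There are affine maps $z_i:\mathbb R\to\mathbb E_i$ and $\{0,1\}$-valued random variables $a_i,b_i$, for $i\in I$, with the following properties. The maps are constant for outsiders, and they involve only own goods. Moreover:*

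*(i) each $a_i$ is a fair bit, and $\sum_{i\in I}a_iz_i(b_i)=0$ in every outcome;*

*(ii) $\sum_{i\in I}z_i(t_i)=0$ if and only if $t_i=1/2$ for all $i\in F$.*

*Proof.* Give the outsiders independent fair bits $a_h$, and put $b_h=0$. We treat the members of $F$ in stages, applying Proposition 4.1 to the set $R$ of those not yet treated.

When $i$ is treated, we define $a_i$, $b_i$ and the $j_i$-coordinate of every map. The phrase "$k$ takes $\varphi(t)$ of $j$" means $z_k(t)(j)=\varphi(t)$. All unspecified coordinates are zero. A *new* bit is fair and independent of those defined earlier. In each case we check the balance in (i) for the goods concerned, and record the equations that these goods contribute to (ii).

*Case (a): treat $i$.* Put $(a_i,b_i)=(a_k,b_k)$. Of $j_i$, let $i$ take $t$ and $k$ take $-t$. Balance holds because $a_ib_i=a_kb_k$. The equation is $t_i=t_k$.

*Case (b): treat $i$.* Put $a_i=a_h\oplus a_{h'}$ and $b_i=a_h$. Of $j_i$, let $i,h,h'$ take $2t-1$, $-1$ and $1$ respectively. Balance holds because $a_i(2b_i-1)=a_h-a_{h'}$. The equation is $2t_i=1$.

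*Case (c): treat $i$ and $k$.* Let $a_i$ be new, and put $a_k=a_i\oplus a_h$ and $b_i=b_k=a_h$. Of $j_i$, let $i$ and $k$ each take $t$, and let $h$ take $-1$. Of $j_k$, let $i$ take $1-t$ and $k$ take $t-1$. Balance holds because

$$a_h(a_i+a_k-1)=0,\qquad(1-a_h)(a_i-a_k)=0.$$

The equations are $t_i+t_k=1$ and $t_i=t_k$.

*Case (d): treat $i_1,\dots,i_\ell$.* Let $\xi_1,\xi_2$ be independent new bits, and put $\xi_3=\xi_1\oplus\xi_2$. Let $(a,b)$ equal $(\xi_1,\xi_2)$ for $i_1$, equal $(\xi_2,\xi_3)$ for $i_2$, and equal $(\xi_3,\xi_1)$ for each of $i_3,\dots,i_\ell$.

Of the good assigned to $\{i_s,i_{s+1}\}$, let $i_s$ take $t$. Let $i_{s+1}$ take $t-1$ if $s\in\{1,2,\ell\}$, and $-t$ otherwise. For $s\in\{1,2,\ell\}$, balance follows from the identity $\xi_2(\xi_1+\xi_3-1)=0$ and its cyclic shifts. For other $s$, the two players have the same bits, so balance holds as in case (a). The equations are

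$$t_{i_1}+t_{i_2}=t_{i_2}+t_{i_3}=t_{i_\ell}+t_{i_1}=1,\qquad t_{i_3}=\dots=t_{i_\ell}.$$

In all four cases, the newly defined variables $a_i$ are fair, and only dealers take nonzero amounts. Given that $t=1/2$ for the players treated earlier, the new equations hold exactly when $t=1/2$ for the newly treated players. Induction over the stages proves (ii). ■

THEOREM 4.2 (The exact worst-case deficit). *Fix any trade pattern and any $\beta\in[0,\infty)^I$. Every conforming game with $\rho(V_i)\le\beta_i$ for all $i$ satisfies*

$$d\le\Delta(\beta),$$

*and some such game has $d=\Delta(\beta)$. If $J$ is finite, this game can be chosen with each $V_i$ real-valued, Lipschitz and piecewise linear on $\mathbb E_i$.*

*Proof. Upper bound.* Let $T$ consist of a spanning tree of each cluster, so that the blocks are the clusters. If a cluster is a tree, all its links lie in $T$. Every priced good with a dealer in such a cluster is therefore a market good.

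Consequently, for any sets $J_K$ allowed in (6), the clusters with $J_K\ne\emptyset$ form an admissible family. By Proposition 2.1, each of them contributes at most $\sum_{i\in K}\beta_i$ to (6). The other clusters contribute $\rho^1(U_K)=0$. Theorem 4.1 gives $d\le\gamma\le\Delta(\beta)$.

*Lower bound.* Take a family attaining (4), with union $F$, and write $\Delta=\sum_{i\in F}\beta_i$. If $F$ is empty, let each $V_i$ be $0$ on $\mathbb E_i$. Otherwise apply Proposition 4.2. If $J$ is infinite, forbid trade in all but the own goods. We may thus assume that $J$ is finite, and we use the maximum norm.

Put $L_i:=z_i([0,1])$ and $Z_i:=\{z_i(0),z_i(1)\}$. For a constant $M>0$ and $e\in\mathbb E_i$, define

$$V_i(e):=\begin{cases}M\operatorname{dist}(e,L_i)+\min\{\beta_i,\ M\operatorname{dist}(e,Z_i)\},&i\in F,\\ M\operatorname{dist}(e,L_i),&i\notin F.\end{cases}$$

These functions are nonnegative, Lipschitz and piecewise linear, and all $C_S$ are finite. Each $V_i$ lies between a convex function and that function plus $\beta_i$. Hence $\rho(V_i)\le\beta_i$.

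We claim that $C_I\ge\Delta$ for large $M$. Take trades $e_i\in\mathbb E_i$ with $\sum_ie_i=0$. Let $z_i(t_i)$ be a point of $L_i$ nearest to $e_i$, and put $\eta:=\sum_i\|e_i-z_i(t_i)\|$. By Proposition 4.2(ii), the vectors $u_i:=z_i(1)-z_i(0)$, $i\in F$, are linearly independent, and

$$\Big\|\sum_{i\in F}(t_i-\tfrac12)u_i\Big\|=\Big\|\sum_{i\in I}z_i(t_i)\Big\|\le\eta.$$

So there is a $\kappa\ge1$, depending only on the $u_i$, such that $\|e_i-z_i(1/2)\|\le\kappa\eta$ for all $i\in F$.

Put $\theta:=\min_{i\in F}\|u_i\|/4$ and choose $M\ge\kappa\Delta/\theta$. If $\kappa\eta\ge\theta$, the total cost is at least $M\eta\ge\Delta$. If $\kappa\eta<\theta$, then $\operatorname{dist}(e_i,Z_i)\ge\theta$ for each $i\in F$, so each such player incurs at least $\beta_i$. This proves the claim.

Now let $c$ be stable. By Proposition 4.2(i), the random coalition $S=\{i:a_i=1\}$ can use the trades $z_i(b_i)$, all of which cost nothing. Hence $\sum_ia_ic_i\le0$ in every outcome. Taking expectations gives $c(I)\le0$. By (1), $d\ge C_I\ge\Delta$. ■

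COROLLARY 4.1 (The best constant in (2)). *With $m$ goods, $\Delta(\beta)$ is at most the sum of the $\min(m,n)$ largest $\beta_i$. In particular, $m+2$ in (2) can be replaced by $\min(m,n)$. For every $m\ge1$ and $n\ge3$, no smaller constant is valid.*

*Proof.* The own goods are distinct, so $|F|\le m$. This proves the first claim, and Proposition 2.1 and Theorem 4.2 give the second. For the third, take the extremal game for the full pattern with all $\beta_i=1$. Its deficit is $\min(m,n)$ by Example 2.2. It has the form of Example 2.1, with $\mathbb X_i=\mathbb E$, $f_i=V_i$, $g_i(x)=-x$, and $h_i$ equal to $0$ at the origin and $+\infty$ elsewhere. These data satisfy $\operatorname{vdef}(\mathcal E_i)\le1$. ■

The upper estimate in this corollary is the one that [12] gives for the gap. Theorem 4.2 adds that the deficit itself attains it on the full pattern, and gives the exact saving on every other pattern.

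Finally, we ask how good the charges (5) are for a given game. Fix a forest $T$. The *$r$-replica* consists of $r$ copies of $I$. Each copy has its own copies of the internal goods, while the priced goods are common to all copies. The use of replication to study approximate cores of nonconvex markets goes back to Shapley and Shubik [11]. The error below is a total over all $rn$ players.

THEOREM 4.3 (Asymptotic optimality of the charges). *Let $J$ be finite. Suppose that each $V_i$ is real-valued and continuous on $\mathbb E_i$, with $V_i(e)/\|e\|\to+\infty$ as $\|e\|\to\infty$. Then $\operatorname{conv}U$ has a subgradient $y$ at $0$. The charges $c(y)$, repeated in each copy, are stable in every replica. Their deficit in the $r$-replica exceeds the minimal deficit by an amount that tends to $0$ as $r\to\infty$.*

*Proof.* The $V_i$ are bounded below and every priced good has a dealer, so $U$ is finite on $\mathbb P$. It is upper semicontinuous, because dealers can absorb a small perturbation at small cost. The growth assumption makes $U$ superlinear. It also keeps nearly optimal trades locally bounded, so $U$ is lower semicontinuous.

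The convex hull of a finite, continuous, superlinear function on a finite-dimensional space is finite, and its value at each point is attained by a finite convex combination [10, Corollary 3.47]. Hence $y$ exists, and

$$\bar U:=\operatorname{conv}U(0)=\sum_{l=1}^L\lambda_lU(e_l),\qquad\sum_l\lambda_le_l=0,$$

for some positive weights $\lambda_l$ with sum $1$. For this $y$ we have $v(I)=\bar U$. Apply Proposition 3.2 to the replica, with $r$ copies of $T$ as the forest. It shows that the repeated charges are stable and sum to $r\bar U$.

Fix $\varepsilon>0$, and let $0<\eta<1/L$. Suppose that positive integers $q,n_1,\dots,n_L$ satisfy $|n_l-q\lambda_l|<\eta$ for all $l$. Then $\sum_ln_l=q$. Put

$$w:=\sum_ln_le_l=\sum_l(n_l-q\lambda_l)e_l.$$

In a coalition of $q$ complete copies, let $n_l$ copies make the net trade $e_l$, except that one copy replaces $e_1$ by $e_1-w$. These trades balance. The coalition's cost is therefore at most

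$$q\bar U+\sum_l(n_l-q\lambda_l)U(e_l)+U(e_1-w)-U(e_1).$$

By continuity we can fix $\eta$, independently of $q$, so that this is at most $q\bar U+\varepsilon$.

The torus $\mathbb R^L/\mathbb Z^L$ is compact. So there is an $N$ such that each $r\lambda$, $r\ge1$, is at distance less than $\eta$ modulo $\mathbb Z^L$ from $s\lambda$ for some integer $0\le s\le N$. For all large $r$, the integer $q=r-s$ is at least $r/2$ and admits integers $n_l$ as above.

Average the stability constraints over all coalitions of $q$ complete copies. This shows that any stable allocation in the $r$-replica has total at most

$$\frac rq(q\bar U+\varepsilon)\le r\bar U+2\varepsilon.\qquad■$$

## 5. Conclusion

In a separable production game, goods traded along a forest of bilateral links need no shadow prices. Stable charges require prices only for the remaining goods. The resulting bound $\Delta(\beta)$ is attained on every trade pattern, so no better estimate of the core deficit can be based on the dealer sets and the bounds $\beta_i$ alone. The exact worst case under further information, such as which dealers can only buy or only sell, is not determined here.
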